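\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lstd}{\mathcal L_{\mathrm{std}}}
\newcommand{\Laug}{\mathcal L_{\mathrm{aug}}}
\title[Short proofs of stability estimates for PINN losses]{Short proofs of
the stability estimates for physics-informed losses with and without
integral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
M.-S.~Lee explained the benefit of integral constraints in physics-informed
neural networks by proving a pair of stability estimates for each of four
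equations. The difficult case is the stationary Burgers equation with
viscosity $\eps$. Its optimal stability constant has order $\eps e^{2/\eps}$,
while one integral constraint yields a bound uniform in $\eps$. We give a
short proof of this result at full strength, without locating the transition
layer of the approximation. Both estimates come from one first-order
identity: the first by Gr\"onwall's inequality, the second because the error
has one sign up to the size of the residual. A single family of examples shows
that both are sharp. We also include concise proofs for the other three
equations.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
A physics-informed neural network (PINN) is trained to make the residual of a
partial differential equation (PDE) small \cite{Raissi}. Whether this makes
the error small is a question about the stability of the PDE; see the survey
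\cite{DeRyckMishra}.

The loss is often augmented by a penalty for violating an integral identity
satisfied by the solution. Lee \cite{Lee} compared the stability estimates
with and without such a penalty for a nonlinear Neumann problem, a Helmholtz
equation, the stationary viscous Burgers equation and a reaction--diffusion
equation. These four pairs of theorems form the main result of \cite{Lee}.
Three pairs follow from energy or Fourier arguments. Most of the work goes
into the Burgers pair, which states that
\begin{equation}\label{eq:intro}
 \norm{v-u}_2^2\le C\eps e^{2/\eps}\Lstd(v),\qquad
 \norm{v-u}_2^2\le C\min\{\eps^{-1}\Laug(v),\Laug(v)^{1/2}\},
\end{equation}
and that the first bound is sharp. Here $u$ is the solution, $v$ is any
$H^2$ function with the same boundary values, and $\Lstd$ and $\Laug$ are the
standard and augmented losses.

The exponential factor reflects the classical supersensitivity of the Burgers
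layer, for which we refer to \cite{Kreiss,GarbeyKaper}. Displaced layers
serve as approximate steady states in the theory of metastability
\cite{MasciaStrani}, and other aspects of residual minimization for Burgers
shocks are studied in \cite{EsteveYague,Misplace}. The only earlier proof of
\eqref{eq:intro} known to us is that of \cite[Section~3.3]{Lee}. It centers a
translate of $u$ at a zero of $v$, and then estimates separately the
difference in shape and the displacement.

In this work, we estimate the error $w:=v-u$ directly. Two simple
observations indicate how. Let $\rho$ be the $L^1$ norm of the residual.
First, if $w(\pm1)=0$ and $\eps|w'|\le|w|+\rho$, then
$|w(x)|\le\rho e^{(1-|x|)/\eps}$, and hence
$\norm w_2^2\le\eps e^{2/\eps}\rho^2$. This is already the sharp order.
Second, if $w$ has one sign, then $\norm w_1=|\int w|$, which is the quantity
penalized by the constraint. We show that both hypotheses hold up to harmless
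corrections, as consequences of the single identity \eqref{eq:key}.

Section~\ref{sec:theory} treats the four equations in the order of
\cite{Lee}, and its subsections can be read independently. The contributions
are the following.
\begin{itemize}
\item Section~\ref{sec:burgers} contains the new proof of the two Burgers
theorems. One family of functions replaces the two constructions of
\cite{Lee}, and it shows in addition that the second bound in
\eqref{eq:intro} is sharp. Remark~\ref{rem:comparison} records which ideas are
retained and which steps disappear.
\item The other six theorems are proved too, so that the whole result is
covered. Here the gain is modest. For the Neumann and reaction--diffusion
problems, we obtain both estimates from one formula instead of two energy
arguments. The Helmholtz proof and the examples for these three problems are
Lee's.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
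\subsection{Losses and notation}
In each problem, $u$ is the exact solution, $v$ is an approximation,
$w:=v-u$ is the error and $r$ is the PDE residual of $v$. The losses are
defined by exact integrals, and $v$ need not be a neural network. We write
$\norm\cdot_p$ for the $L^p$ norm on the spatial domain. The positive
constants $c$ and $C$ may change from line to line, but never depend on $v$
or $\eps$.

\subsection{Standard tools}
No result of \cite{Lee} is assumed. We use only textbook facts
\cite{Brezis,Evans}, such as the Poincar\'e, trace, Young and Jensen
inequalities, eigenfunction expansions for the Laplacian, and the embedding
$H^2(-1,1)\subset C^1[-1,1]$. Gr\"onwall's inequality is needed in the
following form. If $y\in C^1[0,1]$, $y(0)=0$ and $|y'|\le a|y|+b$ with
constants $a>0$ and $b\ge0$, then
\begin{equation}\label{eq:gronwall}
 |y(t)|\le\frac ba\,(e^{at}-1)\qquad(0\le t\le1).
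\end{equation}

\section{Error estimates with and without integral constraints}
\label{sec:theory}

\subsection{A nonlinear Neumann problem}\label{sec:neumann}
Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, and let $g$
be a $C^1$ function on an interval $I$ with $0<\alpha\le g'\le\beta$. We call
a function admissible if it belongs to $H^2(\Omega)$ and takes values in $I$.
For $\eps>0$ and $f\in L^2(\Omega)$, suppose that $u$ is an admissible
solution of
\[
 -\Delta u+\eps g(u)=f\quad\text{in }\Omega,\qquad
 \partial_nu=0\quad\text{on }\partial\Omega.
\]
For admissible $v$, put $r:=-\Delta v+\eps g(v)-f$ and
$\Lstd(v):=\norm r_2^2+\norm{\partial_nv}_{L^2(\partial\Omega)}^2$.

\begin{theorem}[Standard loss estimate]\label{thm:Nstd}
There is $C=C(\Omega,\alpha)$ such that
$\norm{v-u}_{H^1}^2\le C\eps^{-2}\Lstd(v)$ for all admissible $v$ and
$0<\eps\le1$. An admissible constant shift $\tilde v=u+k$ satisfies
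\[
 \norm{\tilde v-u}_{H^1}=|k||\Omega|^{1/2},\qquad
 \Lstd(\tilde v)\le\beta^2k^2|\Omega|\eps^2.
\]
Thus the order $\eps^{-2}$ is sharp whenever such a shift with $k\ne0$ exists
for all small $\eps$.
\end{theorem}
\begin{proof}
We write $g(v)-g(u)=aw$, where
$a:=\int_0^1g'(u+tw)\dd t\in[\alpha,\beta]$. Testing
$-\Delta w+\eps aw=r$ with $w$ and using the trace inequality, we find
\begin{equation}\label{eq:Nenergy}
 \norm{\nabla w}_2^2+\eps\alpha\norm w_2^2
 \le\int_\Omega rw+\int_{\partial\Omega}w\,\partial_nv
 \le C\Lstd(v)^{1/2}\norm w_{H^1}.
\end{equation}
The left side is at least $\eps\min\{1,\alpha\}\norm w_{H^1}^2$, which gives
the estimate. The shift has $\partial_n\tilde v=0$ and $|r|\le\eps\beta|k|$.
\end{proof}

Integration of the PDE gives $\int_\Omega g(u)=\eps^{-1}\int_\Omega f$. We
therefore set $D(v):=\int_\Omega g(v)-\eps^{-1}\int_\Omega f$ and
$\Laug(v):=\Lstd(v)+|D(v)|^2$.

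\begin{theorem}[Uniform estimate with an integral constraint]\label{thm:Naug}
There is $C=C(\Omega,\alpha,\beta)$ such that
$\norm{v-u}_{H^1}^2\le C\Laug(v)$ for all admissible $v$ and all $\eps>0$.
\end{theorem}
\begin{proof}
Since $D(v)=\int_\Omega aw$, the mean $\bar w$ of $w$ satisfies
$\alpha|\Omega||\bar w|\le|D(v)|+\beta\norm{w-\bar w}_1$. The Poincar\'e
inequality and \eqref{eq:Nenergy}, which holds for all $\eps>0$, now give
\[
 \norm w_{H^1}^2\le C\bigl(\norm{\nabla w}_2^2+|D(v)|^2\bigr)
 \le C\Lstd(v)^{1/2}\norm w_{H^1}+C|D(v)|^2.
\]
Young's inequality absorbs $\norm w_{H^1}$ into the left side.
\end{proof}

\subsection{The Helmholtz equation}\label{sec:helmholtz}
For $0<\eps\le1$ and $f\in L^2(0,1)$, let $u\in H^2\cap H^1_0(0,1)$ solve
$-u''-(4\pi^2-\eps)u=f$. For $v\in H^2\cap H^1_0(0,1)$, put
$r:=-v''-(4\pi^2-\eps)v-f$ and $\Lstd(v):=\norm r_2^2$. Let
$\phi_n(x):=\sqrt2\sin(n\pi x)$ for $n\ge1$.

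\begin{theorem}[Standard loss estimate]\label{thm:Hstd}
Every such $v$ satisfies $\norm{v-u}_2^2\le\eps^{-2}\Lstd(v)$. The constant is
the best possible, since $\tilde v=u+\phi_2$ has error $1$ and loss $\eps^2$.
\end{theorem}
\begin{proof}
By two integrations by parts, the coefficients of $r$ and $w$ in the
orthonormal basis $(\phi_n)$ are related by
\begin{equation}\label{eq:Hmodes}
 r_n=\bigl((n^2-4)\pi^2+\eps\bigr)w_n.
\end{equation}
The multiplier is $\eps$ for $n=2$ and has modulus at least $3\pi^2-1>1$
otherwise. Both assertions follow from Parseval's identity.
\end{proof}

Testing the PDE with $\phi_2$ gives
$\int_0^1u\phi_2=\eps^{-1}\int_0^1f\phi_2$. We set
$D(v):=\int_0^1(v-\eps^{-1}f)\phi_2$ and $\Laug(v):=\Lstd(v)+|D(v)|^2$.

\begin{theorem}[Uniform estimate with an integral constraint]\label{thm:Haug}
Every such $v$ satisfies
$\norm{v-u}_2^2\le(3\pi^2-1)^{-2}\norm r_2^2+|D(v)|^2\le\Laug(v)$.
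\end{theorem}
\begin{proof}
In Parseval's identity, use $w_2=D(v)$, and use \eqref{eq:Hmodes} for
$n\ne2$.
\end{proof}

\subsection{The stationary viscous Burgers equation}\label{sec:burgers}
For $0<\eps\le1$, the problem is
\[
 -\eps u''+uu'=0\quad\text{in }I:=(-1,1),\qquad u(-1)=1,\quad u(1)=-1.
\]
Its solution is
\[
 u(x)=-A\tanh\frac{Ax}{2\eps},\qquad\text{where }A>1\text{ is defined by }
 A\tanh\frac A{2\eps}=1.
\]
It satisfies $\eps u'=(u^2-A^2)/2$, and $|u|\le1$ on $I$. The inequality
$\coth z\le1+1/z$ for $z>0$ gives $A(A-1)\le2\eps$, so
\begin{equation}\label{eq:A}
 1<A\le\min\{2,1+2\eps\}.
\end{equation}
We call $v\in H^2(I)$ admissible if $v(-1)=1$ and $v(1)=-1$, and we put
\[
 r:=-\eps v''+vv',\qquad\Lstd(v):=\norm r_2^2,\qquad\rho:=\norm r_1.
\]
By the Cauchy--Schwarz inequality, $\rho^2\le2\Lstd(v)$.

We compare $v$ with the constant multiples $\theta u$ of the solution. Let
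\[
 F:=-\eps v'+\frac{v^2-A^2}2,\qquad
 J_\theta(x):=\exp\Bigl(-\frac1{2\eps}\int_0^x(v+\theta u)\dd y\Bigr),
\]
so that $F'=r$. Substituting $\eps v'=(v^2-A^2)/2-F$ and
$\eps u'=(u^2-A^2)/2$, we obtain, for every $\theta\in\R$,
\begin{equation}\label{eq:key}
 \frac{\eps\,[J_\theta(v-\theta u)]'}{J_\theta}
 =\eps(v-\theta u)'-\frac{v^2-\theta^2u^2}2
 =\frac{\theta-1}2\,(A^2+\theta u^2)-F.
\end{equation}
The standard estimate uses $\theta=1$. The augmented estimate also uses
$\theta=1\pm2\rho$.

\begin{theorem}[Standard loss estimate]\label{thm:Bstd}
There is an absolute constant $C$ such that, for all $0<\eps\le1$ and all
admissible $v$,
\begin{equation}\label{eq:Bstd}
 \norm{v-u}_2^2\le C\eps e^{2/\eps}\Lstd(v).
\end{equation}
The order $\eps e^{2/\eps}$ is sharp as $\eps\to0$. Moreover, for all
sufficiently small $\eps$, some admissible $\tilde v$ satisfies
\begin{equation}\label{eq:Bexample}
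 \norm{\tilde v-u}_2\ge\tfrac12,\qquad\Lstd(\tilde v)\le Ce^{-3/(2\eps)}.
\end{equation}
\end{theorem}
\begin{proof}
$\bullet$ \emph{On the estimate \eqref{eq:Bstd}.}
The $C^1$ function $J_1w$ vanishes at $\pm1$. By Rolle's theorem and
\eqref{eq:key} with $\theta=1$, the function $F$ has a zero. Since $F'=r$, it
follows that
\begin{equation}\label{eq:F}
 |F|\le\rho\quad\text{on }I.
\end{equation}
At a maximum point of $|v|$, either $|v|=1$, or $v'=0$ and so
$v^2=A^2+2F$. Hence $|u|$ and $|v|$ are both at most
$M:=(A^2+2\rho)^{1/2}$, and $1\le M\le A+\rho$. As \eqref{eq:key} gives
$\eps w'=\frac12(u+v)w-F$, we conclude that
\begin{equation}\label{eq:basic}
 \eps|w'|\le M|w|+\rho,\qquad\norm w_2^2\le8M^2\le32+16\rho.
\end{equation}

Suppose that $\rho\le\eps$, so that $M\le1+3\eps$ by \eqref{eq:A}. Applying
\eqref{eq:gronwall} from the nearer endpoint gives
$|w(x)|\le\rho e^{M(1-|x|)/\eps}$, and therefore
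\[
 \norm w_2^2\le\eps e^{2M/\eps}\rho^2\le e^6\eps e^{2/\eps}\rho^2.
\]
If instead $\rho>\eps$, then \eqref{eq:basic} and
$e^{2/\eps}\ge(2/\eps)^3/6\ge\eps^{-3}$ give
\[
 \norm w_2^2\le48\eps^{-2}\rho^2\le48\eps e^{2/\eps}\rho^2.
\]
This proves \eqref{eq:Bstd}.

\smallskip
\noindent$\bullet$ \emph{On sharpness and the existence of $\tilde v$.}
We extend $u$ to $\R$ by its formula. From $1-\tanh z\le2e^{-2z}$,
$\cosh^2z\ge1+z^2\ge2z$ and \eqref{eq:A}, we have
\begin{equation}\label{eq:profile}
 0<A-|u(y)|\le4e^{-|y|/\eps},\qquad|yu'(y)|\le1\qquad(y\in\R).
\end{equation}
For $0<s\le1/4$, put $\delta:=e^{-(1-s)/\eps}$ and
\[
 v_s(x):=u(x-s)+p(x),
\]
where $p$ is the polynomial of degree at most two with
\[
 p(s)=0,\qquad p(\pm1)=u(\pm1)-u(\pm1-s).
\]
Then $v_s$ is admissible. The numbers $u(\pm1)$ and $u(\pm1-s)$ have the same
sign, and their moduli lie in $[A-4\delta,A]$ by \eqref{eq:profile}. Thus
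$|p(\pm1)|\le4\delta$. The nodes $-1,s,1$ are at least $3/4$ apart, so
Lagrange's formula gives $|p|+|p'|+|p''|\le C\delta$ on $I$, uniformly in
$s$. In particular, $|p(x)|\le C\delta|x-s|$.

Since $u(\cdot-s)$ solves the differential equation, the residual of $v_s$ is
\[
 -\eps p''+v_s\,p'+p\,u'(\cdot-s).
\]
Each term is at most $C\delta$ in modulus, the last one by the second bound in
\eqref{eq:profile}. On $[s/4,3s/4]$, both $u(x-s)$ and $-u(x)$ are at least
$\tanh(s/(8\eps))$. Consequently,
\begin{equation}\label{eq:family}
 \Lstd(v_s)\le C\delta^2,\qquad
 \norm{v_s-u}_2\ge\sqrt{\frac s2}\,\Bigl(2\tanh\frac s{8\eps}-C\delta\Bigr).
\end{equation}
Here $\delta\le e^{-3/(4\eps)}\to0$ as $\eps\to0$. For small $\eps$, the
choice $s=\eps$ gives $\norm{v_\eps-u}_2^2\ge c\eps$ and
$\Lstd(v_\eps)\le Ce^{-2/\eps}$, which proves sharpness. For $s=1/4$, the lower
bound in \eqref{eq:family} tends to $1/\sqrt2$, so $\tilde v:=v_{1/4}$
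satisfies \eqref{eq:Bexample}.
\end{proof}

The solution is odd, so $\int_Iu=0$. We set $D(v):=\int_Iv=\int_Iw$ and
$\Laug(v):=\Lstd(v)+|D(v)|^2$.

\begin{theorem}[Uniform estimate with an integral constraint]\label{thm:Baug}
There is an absolute constant $C$ such that, for all $0<\eps\le1$ and all
admissible $v$,
\begin{equation}\label{eq:Baug}
 \norm{v-u}_2^2\le C\min\{\eps^{-1}\Laug(v),\,\Laug(v)^{1/2}\}.
\end{equation}
\end{theorem}
\begin{proof}
If $\rho>1/2$, then \eqref{eq:basic} gives
$\norm w_2^2\le80\rho\le160\rho^2$, which implies \eqref{eq:Baug}. We may
therefore assume $\rho\le1/2$, and then $M\le3$.

For $\theta=1\pm2\rho\ge0$, the right side of \eqref{eq:key} is
$\pm\rho(A^2+\theta u^2)-F$. Since $A^2+\theta u^2\ge1$ and $|F|\le\rho$,
\[
 J_{1+2\rho}\,(w-2\rho u)\ \text{is nondecreasing},\qquad
 J_{1-2\rho}\,(w+2\rho u)\ \text{is nonincreasing}.
\]
Both functions equal $w(0)$ at the origin. If $w(0)\ge0$, the first is
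nonnegative on $[0,1]$ and the second on $[-1,0]$, so $w\ge-2\rho$ on $I$. If
$w(0)\le0$, the first is nonpositive on $[-1,0]$ and the second on $[0,1]$,
so $w\le2\rho$ on $I$. Thus $|w|\le\sigma w+4\rho$ with a fixed sign
$\sigma\in\{1,-1\}$, and integration gives
\begin{equation}\label{eq:L1}
 \norm w_1\le m:=|D(v)|+8\rho.
\end{equation}
Since $w(-1)=0$, integrating the first inequality in \eqref{eq:basic} yields
\[
 \eps\norm w_\infty\le\eps\norm{w'}_1\le3\norm w_1+2\rho\le4m.
\]
We also have $\norm w_\infty\le1+M\le4$. Hence
\[
 \norm w_2^2\le\norm w_1\norm w_\infty\le4\min\{\eps^{-1}m^2,\,m\},
\]
and $m\le C\Laug(v)^{1/2}$ completes the proof.
\end{proof}

\begin{remark}[Sharpness of the augmented estimate]\label{rem:sharp}
Since $|u|\le2$ on $\R$ and $\int_Iu=0$, the family above satisfies
$|D(v_s)|\le4s+C\delta$. For $s=\eps$ small, we get
$\Laug(v_\eps)\le C\eps^2$, whereas $\norm{v_\eps-u}_2^2\ge c\eps$. So in
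\eqref{eq:Baug} the factor $\eps^{-1}$ cannot be replaced by $o(\eps^{-1})$,
and the exponent $1/2$ cannot be increased.
\end{remark}

\begin{remark}[Relation to the original proof]\label{rem:comparison}
Three ideas come from \cite{Lee}: bounding $F$ by showing that it vanishes
somewhere, using the classical integrating-factor comparison, and building an
example from a translate with corrected boundary values. In \cite{Lee}, the
comparison functions are exact profiles of perturbed amplitude, centered at a
zero of $v$. That choice calls for an estimate of their dependence on the
amplitude, two $L^2$ estimates for translations, the asymptotics of $u'(1)$,
and two bounds on the position of the zero. None of these steps is needed
here, and the separate argument for $\norm v_\infty$ reduces to one line. The
sharpness proof in \cite{Lee} uses a further construction, which solves the
linearized equation. The condition $p(s)=0$ makes this unnecessary: it cancels
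the factor $\eps^{-1}$ in $u'(\cdot-s)$, so the translates themselves attain
the optimal order.
\end{remark}

\subsection{A reaction--diffusion equation}\label{sec:rd}
Let $\Omega\subset\R^d$ be a bounded connected $C^2$ domain with
$|\Omega|=1$. Let $0=\mu_0<\mu_1\le\cdots$ be the Neumann eigenvalues of
$-\Delta$, with orthonormal eigenfunctions $\phi_0=1,\phi_1,\dots$. We assume
$\kappa,\lambda>0$ and $\gamma:=\kappa\mu_1-\lambda>0$. A function is
admissible if it lies in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$ and
has zero normal derivative. Let $u$ be an admissible solution of
\[
 u_t-\kappa\Delta u-\lambda u=f,\qquad u(0)=u_0.
\]
For admissible $v$, put $r:=v_t-\kappa\Delta v-\lambda v-f$ and
\[
 \Lstd(v):=\norm{v(0)-u_0}_2^2+\frac1T\int_0^T\norm r_2^2\dd t,\qquad
 E(v)^2:=\frac1T\int_0^T\norm{v-u}_2^2\dd t.
\]

\begin{theorem}[Standard loss estimate]\label{thm:Dstd}
For all $T>0$ and all admissible $v$,
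\begin{equation}\label{eq:Dstd}
 E(v)^2\le\max\Bigl\{\frac{e^{2\lambda T}-1}{\lambda T},
 \frac{2(e^{\lambda T}-1)^2}{\lambda^2}\Bigr\}\Lstd(v).
\end{equation}
For all large $T$, some admissible $\tilde v$ with $\tilde v(0)=u_0$ has
$E(\tilde v)=1$ and $\Lstd(\tilde v)\le8\lambda^2e^{-2\lambda T}$. Thus the
order $e^{2\lambda T}$ is sharp as $T\to\infty$.
\end{theorem}
\begin{proof}
$\bullet$ \emph{On the estimate \eqref{eq:Dstd}.}
The coefficients of $w$ and $r$ in the basis $(\phi_n)$ satisfy
$w_n'+\gamma_nw_n=r_n$, where $\gamma_n:=\kappa\mu_n-\lambda$. Hence
\begin{equation}\label{eq:duhamel}
 |w_n(t)|\le e^{-\gamma_nt}|w_n(0)|
 +\int_0^te^{-\gamma_n(t-s)}|r_n(s)|\dd s.
\end{equation}
Since $\gamma_n\ge-\lambda$, Young's convolution inequality gives
\[
 \int_0^Tw_n^2\dd t\le\frac{e^{2\lambda T}-1}\lambda\,w_n(0)^2
 +\frac{2(e^{\lambda T}-1)^2}{\lambda^2}\int_0^Tr_n^2\dd t.
\]
We sum over $n\ge0$ and divide by $T$.

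\smallskip
\noindent$\bullet$ \emph{On the existence of $\tilde v$.}
Take $\tilde v:=u+k\sinh(\lambda t)$, with $k>0$ chosen so that
$E(\tilde v)=1$. Its residual is $k\lambda e^{-\lambda t}$, so for large $T$,
\[
 \Lstd(\tilde v)
 =\frac{\int_0^T\lambda^2e^{-2\lambda t}\dd t}{\int_0^T\sinh^2(\lambda t)\dd t}
 \le\frac{2\lambda^2}{\sinh(2\lambda T)-2\lambda T}
 \le8\lambda^2e^{-2\lambda T}.\qedhere
\]
\end{proof}

The mean $m(t):=\int_\Omega u(t)$ is determined by the data, through
$m'=\lambda m+\int_\Omega f$ and $m(0)=\int_\Omega u_0$. We set
\[
 \Laug(v):=\Lstd(v)+\frac1T\int_0^T\Bigl|\int_\Omega v(t)-m(t)\Bigr|^2\dd t.
\]

\begin{theorem}[Uniform estimate with an integral constraint]\label{thm:Daug}
For all $T>0$ and all admissible $v$, we have
$E(v)^2\le\max\{1,\gamma^{-2}\}\Laug(v)$.
\end{theorem}
\begin{proof}
The added term is exactly the contribution of the mode $n=0$ to $E(v)^2$. For
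$n\ge1$, we may replace $\gamma_n$ by $\gamma$ in \eqref{eq:duhamel}. Since
$e^{-\gamma t}+\int_0^t\gamma e^{-\gamma(t-s)}\dd s=1$, the right side is then
an average of $|w_n(0)|$ and the values $|r_n(s)|/\gamma$. By Jensen's
inequality,
\[
 w_n(t)^2\le e^{-\gamma t}w_n(0)^2
 +\frac1\gamma\int_0^te^{-\gamma(t-s)}r_n(s)^2\dd s.
\]
Therefore $\int_0^Tw_n^2\dd t\le Tw_n(0)^2+\gamma^{-2}\int_0^Tr_n^2\dd t$.
Summing over $n\ge1$ and dividing by $T$ finishes the proof.
\end{proof}

\subsection{Common mechanism}
In the Neumann, Helmholtz and reaction--diffusion problems, the constraint
controls the one spatial mode that the residual controls poorly. In the
Burgers problem, the poorly controlled errors form a curve of translates, but
there is no need to project onto this curve. It is enough that all of these
errors have one sign, and that this property survives a small residual up to
the correction $2\rho$.

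\section{Conclusion}\label{sec:conclusion}
We have proved the eight stability theorems of \cite{Lee} under their original
hypotheses, with the stated constants and sharpness assertions. For the
Burgers equation, both upper bounds follow from the identity \eqref{eq:key},
and all lower bounds follow from the family $v_s$. The upper bounds use the
residual only through its $L^1$ norm. When that norm is at most $1/2$, the
argument also gives the linear, viscosity-independent $L^1$ error bound
\eqref{eq:L1}.

\begin{thebibliography}{10}
\bibitem{Raissi}
M.~Raissi, P.~Perdikaris and G.~E.~Karniadakis,
\emph{Physics-informed neural networks: A deep learning framework for solving
forward and inverse problems involving nonlinear partial differential
equations}, J. Comput. Phys. \textbf{378} (2019), 686--707.

\bibitem{DeRyckMishra}
T.~De~Ryck and S.~Mishra,
\emph{Numerical analysis of physics-informed neural networks and related
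models in physics-informed machine learning},
Acta Numer. \textbf{33} (2024), 633--713.

\bibitem{Lee}
M.-S.~Lee,
\emph{When and why can integral constraints improve the accuracy of
physics-informed neural networks?}, arXiv:2611.25515 (2026).

\bibitem{Kreiss}
G.~Kreiss and H.-O.~Kreiss,
\emph{Convergence to steady state of solutions of Burgers' equation},
Appl. Numer. Math. \textbf{2} (1986), 161--179.

\bibitem{GarbeyKaper}
M.~Garbey and H.~G.~Kaper,
\emph{Asymptotic-numerical study of supersensitivity for generalized Burgers
equations}, arXiv:math/9908051 (1999).

\bibitem{MasciaStrani}
C.~Mascia and M.~Strani,
\emph{Metastability for nonlinear parabolic equations with application to
scalar viscous conservation laws}, arXiv:1207.2047 (2012).

\bibitem{EsteveYague}
C.~Esteve-Yag\"ue, R.~Tsai and S.~Osher,
\emph{When does least-squares residual minimization solve a differential
equation?}, arXiv:2609.35716 (2026).

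\bibitem{Misplace}
\emph{Why PINNs misplace viscous Burgers shocks}, preprint, arXiv:2612.42766.

\bibitem{Brezis}
H.~Brezis,
\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations},
Springer, New York, 2011.

\bibitem{Evans}
L.~C.~Evans,
\emph{Partial Differential Equations},
American Mathematical Society, Providence, 1998.
\end{thebibliography}
\end{document}
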